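# The Price of Sequential Uncertainty Propagation under Lipschitz Model Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based model predictive control certifies safety by propagating confidence intervals one step at a time. This lets the model error change at every step, although it is one fixed function. In this paper, we determine the worst-case cost of this relaxation. We consider a stationary controller and an $L$-Lipschitz error inside a confidence band whose width is $\kappa$-Lipschitz and common to all outputs. The nominal closed loop is $\Lambda$-Lipschitz wherever the width is positive. We show that safety under every such error implies that exact sequential propagation succeeds once the band is scaled by
$$\theta^\star=\max_{0\le\alpha\le1}\frac{\alpha(L-2\Lambda-\kappa\alpha)}{L+\kappa\alpha},$$
and that no larger factor is valid for all horizons and dimensions. The factor is positive exactly when $L>2\Lambda$. For every $L<2\Lambda$, we construct a single safe system that sequential propagation rejects at every positive scaling of the band.

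## I. Introduction

A controller that explores a partially unknown system has to predict where its model errors may take it. Koller, Berkenkamp, Turchetta, Boedecker and Krause [1] obtain such predictions from input-dependent confidence intervals and Lipschitz constants. They enclose the next state in an ellipsoid and iterate this step along the horizon.

Part of the conservatism of this method comes from ellipsoids and linearization, and better set representations reduce it. Another part remains even if every step is computed exactly. Each step forgets which errors were used before, so the predictions include trajectories that no single Lipschitz function generates. This effect motivates recent sampling-based alternatives [2], [3]. To our knowledge, its worst-case size has not been determined.

In this paper, we measure the effect by the factor by which the confidence band must shrink before sequential propagation accepts a safe system. We fix the statistical model and a stationary controller, give all outputs the same confidence width, and compare against the best certificate that uses the band and the Lipschitz constant $L$ of the error. Let $\kappa$ be the slope of the width, and let $\Lambda$ be the slope of the nominal closed loop where the width is positive. We obtain three results.

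- The worst-case factor over all horizons and dimensions is exactly $\theta^\star$ (Theorem 11). For $L>2\Lambda$, it tends to $1-2\Lambda/L$ as $\kappa\to0$.
- For $L<2\Lambda$, one system of fixed dimension is safe but is rejected at every positive scaling. Over $T$ steps, the worst-case factor is $e^{-\Theta(T)}$ (Theorem 13).
- If the slope bound $\Lambda\ne1$ holds globally and in the maximum norm, a uniform positive factor exists if and only if $\Lambda<1$ or $L>2\Lambda$ (Corollary 12).

The examples are high-dimensional and pass through regions in which the model is exact and mildly expanding. For time-varying plans, no horizon-independent factor exists for any $L$ (Example 14).

*Outline.* Sec. II reviews earlier work, and Secs. III and IV introduce the setting and tools. Sec. V bounds the loss of sequential propagation, and Sec. VI constructs systems that attain the bound. Sec. VII treats the case $L<2\Lambda$. Sec. VIII examines the assumptions, and Sec. IX concludes.

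## II. Related Work

In model predictive control (MPC) with Gaussian process (GP) models, the conservatism of the ellipsoidal predictions of [1] is well documented; see the survey [4]. In [2], it is attributed partly to treating the error independently at each step, and much smaller sets are obtained numerically by sampling whole functions. In [3], this approach receives finite-sample guarantees, and the conservatism is described as inherent to sequential propagation. These works also use the correlations encoded in the kernel. We isolate what time invariance contributes when the information consists of a band and a Lipschitz constant.

In robust control, a related comparison is classical. Scaled small-gain tests are exact for time-varying structured perturbations [5], although they can be conservative for time-invariant ones. This concerns the stability of linear systems, and does not cover state constraints under input-dependent uncertainty.

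The closest mathematical results are the closing and connecting lemmas for dynamical systems [6]–[8]. In [8], points joined by pseudo-orbits with arbitrarily small jumps are joined by a true orbit of a $C^1$-small perturbation, for diffeomorphisms of compact manifolds with hyperbolic periodic orbits. We borrow from this literature the idea of deleting the part of a pseudo-orbit between two close visits. In our problem, the map is only Lipschitz, the perturbation must respect a prescribed band, and the goal is the best constant.

Critical Lipschitz constants also occur in adaptive control. In [9], scalar systems are shown to be stabilizable exactly below the slope $3/2+\sqrt2$, and [10] studies vector-valued systems. These thresholds describe what a controller can learn during operation. Ours describes what can be certified for a given controller.

## III. Problem Statement

We start from the system $x_{t+1}=h(x_t,u_t)+g(x_t,u_t)$ of [1], with state $x_t\in\mathbb R^p$, known $h$ and unknown $g$. A statistical model provides the intervals $\mu_j\pm\beta\sigma$ for the components $g_j$. The width is the same for all components, as for independent GPs with a common kernel, noise level and set of inputs. Under a stationary controller $\pi$, the system becomes
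$$x_{t+1}=F(x_t)+e(x_t).\tag{1}$$
Here $F=h+\mu$ is the nominal closed loop, $e=g-\mu$ is the *residual*, and $r=\beta\sigma$ is the *width*, all evaluated at $(x,\pi(x))$. We are given an initial state $x_0$ and a closed constraint set $\mathcal X$.

Throughout, $\|\cdot\|$ is either the Euclidean or the maximum norm, and results hold for both unless stated otherwise. A map is *$c$-Lipschitz* if each component is $c$-Lipschitz with respect to $\|\cdot\|$. The Euclidean choice is the convention of [1]. We fix $L,\Lambda,\kappa>0$.

**Assumption 1.** The width $r:\mathbb R^p\to[0,\infty)$ is $\kappa$-Lipschitz, and $F$ is $\Lambda$-Lipschitz on $\{x:r(x)>0\}$.

We work on the event that the confidence band is valid, so the remaining questions are deterministic.

**Definition 2.** A residual $e$ is *admissible* if it is $L$-Lipschitz and $\|e(x)\|_\infty\le r(x)$ for all $x$. The system is *safe* if, for every admissible residual, the trajectory of (1) stays in $\mathcal X$ at all times.

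A sound certificate that knows only these two properties of $e$ can at best accept all safe systems. Sequential propagation tests a different property.

**Definition 3.** For $\theta\in[0,1]$, a *$\theta$-trajectory* is a sequence starting at $x_0$ whose *jumps* $w_t=x_{t+1}-F(x_t)$ satisfy $\|w_t\|_\infty\le\theta r(x_t)$. Let $\mathcal R_t(\theta)$ be the set of states that these sequences reach at time $t$. The system is *$\theta$-certifiable* if $\mathcal R_t(\theta)\subset\mathcal X$ for all $t$.

The sets $\mathcal R_t(1)$ are the sequential predictions without any geometric over-approximation. A $1$-certifiable system is safe. We seek the largest $\theta$ for which every safe system is $\theta$-certifiable.

## IV. Background

In this section, we recall how to interpolate jumps by one function.

**Lemma 4** (McShane [11]). *A real-valued $c$-Lipschitz function on a subset of a metric space has a $c$-Lipschitz extension to the whole space.*

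We apply Lemma 4 componentwise. We write $[v]_b$ for the vector $v$ with each component clipped to $[-b,b]$. If $v(\cdot)$ and $b(\cdot)\ge0$ are $c$-Lipschitz, then so is $[v(\cdot)]_{b(\cdot)}$.

**Lemma 5.** *Let $\alpha\le\min\{1,L/\kappa\}$. An $\alpha$-trajectory $x_0,\dots,x_T$ is generated by an admissible residual if*
$$\|w_s-w_t\|_\infty\le L\|x_s-x_t\|\tag{2}$$
*for all $s<t<T$ with $r(x_s),r(x_t)>0$.*

*Proof.* If one of the two widths vanishes, then one jump is zero and the other has size at most $\alpha\kappa\|x_s-x_t\|$. Thus (2) holds for all pairs. Extend $x_t\mapsto w_t$ by Lemma 4 and clip the extension at $\alpha r$. ∎

For $\theta\le\min\{1,L/\kappa\}$, every clipped constant $[w]_{\theta r(\cdot)}$ is admissible. Hence any method that, at each step, encloses the image of its current set under all admissible residuals produces supersets of $\mathcal R_t(\theta)$. This is the enclosure that the predictions of [1] are designed to provide.

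## V. From Multi-step Predictions to a Fixed Model Error

In this section, we turn a predicted constraint violation into a violation by one admissible residual. Assumption 1 is in force throughout.

### A. Arbitrary horizons

We define
$$\theta^\star=\max_{0\le\alpha\le1}\frac{\alpha(L-2\Lambda-\kappa\alpha)}{L+\kappa\alpha}\in[0,1).\tag{3}$$
This is zero for $L\le2\Lambda$. For $L>2\Lambda$, the substitution $v=L+\kappa\alpha$ turns the objective into $(3L-2\Lambda-v-2L(L-\Lambda)/v)/\kappa$, which gives
$$\theta^\star=\begin{cases}\dfrac{L-2\Lambda-\kappa}{L+\kappa},&\kappa\le\sqrt{2L(L-\Lambda)}-L,\\[3mm]\dfrac{\big(\sqrt{2(L-\Lambda)}-\sqrt L\big)^2}{\kappa},&\text{otherwise.}\end{cases}$$

Condition (2) fails only when a trajectory returns close to an earlier state. Given some slack in the band, we can skip the loop in between.

**Lemma 6.** *Every state in $\mathcal R_T(\theta^\star)$ is reached within $T$ steps under some admissible residual.*

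*Proof.* If $\theta^\star=0$, take $e=0$. Otherwise, write $\theta=\theta^\star$ and let $\alpha$ attain (3), so that $\theta<\alpha$ and $\kappa\alpha<L$. Let $x_0,\dots,x_T$ be a $\theta$-trajectory and write $r_t=r(x_t)$.

Set $t_0=0$. While $t_k<T$, let $t_{k+1}$ be the largest $t\le T$ with
$$\|x_t-F(x_{t_k})\|_\infty\le\alpha r_{t_k}.$$
Then $t_{k+1}>t_k$, and the selected states form an $\alpha$-trajectory that ends at $x_T$.

Consider selected times $s<t<T$ with positive widths, and let $d=\|x_s-x_t\|$. The time $t+1$ lies beyond the selected successor of $s$, so
$$\alpha r_s<\|x_{t+1}-F(x_s)\|_\infty\le\theta r_t+\Lambda d\le\theta r_s+(\Lambda+\theta\kappa)d.$$
The new jumps at $x_s$ and $x_t$ therefore differ by at most
$$\alpha(2r_s+\kappa d)\le\alpha\Big(\frac{2(\Lambda+\theta\kappa)}{\alpha-\theta}+\kappa\Big)d=Ld.$$
The equality is a rearrangement of $\theta(L+\kappa\alpha)=\alpha(L-2\Lambda-\kappa\alpha)$. Lemma 5 completes the proof. ∎

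### B. Finite horizons

For $L\le2\Lambda$, we can still remove conflicts one at a time.

**Lemma 7.** *For $T\ge1$, the conclusion of Lemma 6 also holds with $\theta^\star$ replaced by*
$$\min\{1,L/(2\kappa)\}\,(3+4\Lambda/L)^{-(T-1)}.$$

*Proof.* Consider an $\alpha$-trajectory with $\kappa\alpha\le L/2$. Suppose that (2) fails for $s<t$ with positive widths, and let $d=\|x_s-x_t\|$. Then $Ld<\alpha(2r_s+\kappa d)$, so $d<4\alpha r_s/L$. It follows that
$$\|x_{t+1}-F(x_s)\|_\infty\le\alpha r_s+(\alpha\kappa+\Lambda)d\le(3+4\Lambda/L)\,\alpha r_s.$$
Deleting $x_{s+1},\dots,x_t$ thus multiplies $\alpha$ by at most $3+4\Lambda/L$. After at most $T-1$ deletions, Lemma 5 applies. ∎

### C. Contractive closed loops

Global contraction gives a horizon-independent factor for every $L$.

**Lemma 8.** *Let $\|\cdot\|$ be the maximum norm, and let $F$ be $\Lambda$-Lipschitz on $\mathbb R^p$ with $\gamma=1-\Lambda>0$. Set*
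$$\alpha=\min\Big\{1,\frac{\min\{L,\gamma\}}{2\kappa}\Big\},\qquad\epsilon=\frac{\gamma\min\{L,1\}}{20}.$$
*If the system is safe, then it is $\alpha\epsilon$-certifiable.*

*Proof.* Place the fixed point of $F$ at the origin and let $a=\alpha r(0)/4$. Suppose that an $\alpha\epsilon$-trajectory ends at $y\notin\mathcal X$.

If $\|y\|\le a$, then $\|y-F(y)\|\le2a\le\alpha r(y)$. The residual $e=[y-F(y)]_{\alpha r(\cdot)}$ is admissible, and $F+e$ is a contraction with fixed point $y$. Its trajectory converges to $y$ and leaves the closed set $\mathcal X$.

If $\|y\|>a$, we use $\alpha\epsilon\, r(x)\le5\epsilon\max\{a,\|x\|\}$ to obtain
$$\|x_{t+1}\|\le(1-\gamma/2)\max\{a,\|x_t\|\}.$$
All states of the trajectory therefore have norm larger than $a$, and their norms decrease geometrically. For $s<t$, we get $\|x_s-x_t\|\ge\gamma\|x_s\|/2$ and $\|w_s-w_t\|\le10\epsilon\|x_s\|$. Thus (2) holds, and by Lemma 5 the system is not safe. ∎

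## VI. Worst-case Systems

We now show that the factor in Lemma 6 cannot be increased. We first reduce the construction to a scalar recursion.

### A. Reduced systems

A *reduced system* has a position $s$ in a compact interval $I$. It evolves in *rounds* according to
$$s_{k+1}=\tau\big(Y(s_k)+w_k\big).\tag{4}$$
The curve $Y:I\to\mathbb R^n$ is $\Lambda$-Lipschitz. The map $\tau:\mathbb R^n\to I$ has an arbitrary finite Lipschitz constant $L_\tau$ in the maximum norm. The width $\omega:I\to(0,\infty)$ is $\kappa$-Lipschitz, and the constraint is a closed half-line $\mathcal C\ni s_0$. As before, a $\theta$-trajectory has $\|w_k\|_\infty\le\theta\omega(s_k)$. An admissible residual gives $w_k=e(s_k)$, where $e$ is $L$-Lipschitz and $\|e\|_\infty\le\omega$.

To realize (4) without large slopes, we spread the gain of $\tau$ over several steps in which the model is exact. Fix $\Lambda_0>1$ with $\Lambda_0\ge\Lambda$, and an integer $m\ge1$ with $\Lambda_0^m\ge L_\tau$. Let
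$$\bar\omega=\max_I\omega,\qquad W=\bar\omega\max\{1,1/\kappa\},\qquad M=\Lambda_0^m\big(\max_I\|Y\|_\infty+\bar\omega\big).$$
The state is $x=(s,\xi,c)\in\mathbb R\times\mathbb R^n\times\mathbb R^{m+2}$, where $c$ records the step within a round. With unit vectors $\mathbf 1_0,\dots,\mathbf 1_{m+1}$ and a large $H>2W$, define the zones
$$\mathcal Z_i=\{x:\|c-H\mathbf 1_i\|_\infty\le W\}.$$
Pick $a\in\mathcal C$ at distance $\bar\omega+1$ from the endpoint of $\mathcal C$, let $\Pi_I$ be the projection onto $I$, and set
$$r(x)=\min\big\{\omega(\Pi_Is),\ (\bar\omega-\kappa\|c-H\mathbf 1_0\|_\infty)_+\big\},$$
$$F(x)=\begin{cases}(a,\ Y(\Pi_Is),\ H\mathbf 1_1),&x\in\mathcal Z_0,\\ (a,\ [\Lambda_0\xi]_M,\ H\mathbf 1_{i+1}),&x\in\mathcal Z_i,\ 1\le i\le m,\\ (\tau(\Lambda_0^{-m}\xi),\ 0,\ H\mathbf 1_0),&x\in\mathcal Z_{m+1}.\end{cases}$$
Finally, let $x_0=(s_0,0,H\mathbf 1_0)$ and $\mathcal X=\{x:s\in\mathcal C\}$.

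**Lemma 9.** *For large $H$, the map $F$ has a globally $\Lambda_0$-Lipschitz extension and Assumption 1 holds. If the reduced system is safe, then so is the full system. If a reduced $\theta$-trajectory leaves $\mathcal C$ after $k$ rounds, then a full $\theta$-trajectory leaves $\mathcal X$ after $k(m+2)$ steps.*

*Proof.* It suffices to check the slopes in the maximum norm. The width is a minimum of $\kappa$-Lipschitz functions. It vanishes outside $\mathcal Z_0$, and $F$ is $\Lambda$-Lipschitz on $\mathcal Z_0$. On every zone, $F$ is $\Lambda_0$-Lipschitz. Points in different zones are at least $H-2W$ apart. For large $H$, their images are at most $H\le\Lambda_0(H-2W)$ apart. Lemma 4 gives the extension.

From $(s,0,H\mathbf 1_0)$, every jump in the band leads into $\mathcal Z_1$ with $\xi=Y(s)+w$, where $w$ is the middle block of the jump. The next $m+1$ steps have zero width and end at $(\tau(Y(s)+w),0,H\mathbf 1_0)$. The intermediate states stay at distance at least one from the complement of $\mathcal X$.

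The states at which rounds begin differ only in the coordinate $s$. Hence, for either norm, an admissible residual of the full system restricts to an admissible residual of (4). Both claims follow. ∎

### B. A sequence of gates

In the next system, the position advances only if $Y(s)+w$ hits one of finitely many *gates*. Time-varying jumps pass the gates one by one. A Lipschitz residual has to skip gates, and each skip forces a longer one before it, until the band is exceeded.

**Lemma 10.** *For every $\theta\in(\theta^\star,1)$, there is a safe reduced system that is not $\theta$-certifiable.*

*Proof.* **Constants.** Let $b=\theta\kappa$, $\bar\rho=(\Lambda+\kappa)/(\Lambda+b)$, and
$$G(\rho,z)=b\rho(1+z)+(\Lambda\rho+\Lambda-L)(z-1).$$
Every $\rho\in[1,\bar\rho]$ has the form $(\Lambda+\kappa\alpha)/(\Lambda+b)$ with $\alpha\in[\theta,1]$. We have $G(\rho,1)=2b\rho>0$. Since $\theta>\theta^\star$, we also have
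$$G(\rho,\rho)=\frac{\kappa}{\Lambda+b}\Big(\theta(L+\kappa\alpha)-\alpha(L-2\Lambda-\kappa\alpha)\Big)>0.$$
The function $G$ is continuous and affine in $z$. Hence there are $R>\bar\rho$ and $q>0$ with
$$G(\rho,z)\ge2q\qquad\text{for }1\le z\le\rho\le R.\tag{5}$$
Choose $\varepsilon>0$ with $1/\varepsilon\in\mathbb N$ so small that
$$\varepsilon\le2b,\qquad2(1+\Lambda+b)\varepsilon\le q,\qquad\bar\rho+\varepsilon+\frac{\varepsilon}{\Lambda+b}\le R.$$
Let $N_0=1+(\Lambda+b)R^2/q$, and choose an integer $S\ge R^{N_0}+2$.

**System.** Let $I=[1,S]$, $s_0=1$, $\omega(s)=\kappa s$ and $\mathcal C=(-\infty,S-1]$. Both the coordinates of $\mathbb R^n$ and the gates $E_j\in\mathbb R^n$ are indexed by $\mathcal J=\{1,1+\varepsilon,\dots,S-\varepsilon\}$. Using distances as coordinates, as in the Fréchet embedding, we set
$$Y_i(s)=\Lambda|s-i|,\qquad(E_j)_i=Y_i(j)+\begin{cases}bj,&i<j,\\-bj,&i\ge j,\end{cases}$$
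$$\tau(\xi)=\max\Big\{1,\ \max_{j\in\mathcal J}\Big(j+\varepsilon-\frac S\varepsilon\|\xi-E_j\|_\infty\Big)\Big\}.$$
Distinct gates are at least $2b\ge\varepsilon$ apart, so $\tau(E_j)=j+\varepsilon$. The jump $E_j-Y(j)$ has size $\theta\omega(j)$. A $\theta$-trajectory therefore passes all gates and reaches $S\notin\mathcal C$.

**A chain of moves.** Fix an admissible residual $e$ and a finite trajectory that reaches a position $u_0>1$. A *move* is a pair $(u,j)$ of a visited position and a gate index with
$$\|Y(u)+e(u)-E_j\|_\infty<\varepsilon.$$
Every round that starts at $u$ and ends at $v>1$ gives a move $(u,j)$ with $v\le j+\varepsilon$.

Given $u_{i-1}>1$, choose a move $(u_i,j_i)$ with $j_i+\varepsilon\ge u_{i-1}$ and with $u_i$ as small as possible. The first round that ends at or beyond $u_{i-1}$ shows that such a move exists and that $u_i<u_{i-1}$. The chain therefore ends at some $u_N=1$. Moreover, $j_{i+1}<j_i$, since otherwise $u_i$ would not be minimal.

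Define $\rho_i=(j_i+\varepsilon)/u_i>1$. Coordinate $j$ of a move $(u,j)$ gives
$$e_j(u)<-\Lambda(j-u)-bj+\varepsilon.\tag{6}$$
Since $e_j(u)\ge-\kappa u$, we obtain $(\Lambda+b)j<(\Lambda+\kappa)u+\varepsilon$. As $u\ge1$, this implies $\rho_i\le R$.

**Growth along the chain.** For $1\le i<N$, write $(u,j)=(u_{i+1},j_{i+1})$ and $(v,l)=(u_i,j_i)$. We have $j<l$ and $|v-j|\le j-v+2\varepsilon$. Coordinate $j$ of the move $(v,l)$ thus gives
$$e_j(v)>\Lambda(l-j)+bl-\Lambda(j-v)-(1+2\Lambda)\varepsilon.$$
Subtracting (6) and using $e_j(v)-e_j(u)\le L(v-u)$ yields
$$(L-\Lambda)(v-u)\ge b(j+l)+\Lambda(l-j)-2(1+\Lambda)\varepsilon.$$
We substitute $j=\rho_{i+1}u-\varepsilon$ and $l=\rho_iv-\varepsilon$, and divide by $u\ge1$. With $z=v/u\in(1,\rho_{i+1}]$, this gives
$$(\Lambda+b)\,z\,(\rho_{i+1}-\rho_i)\ge G(\rho_{i+1},z)-2(1+\Lambda+b)\varepsilon\ge q,$$
where we used (5).

The ratios lie in $(1,R]$ and increase by at least $q/((\Lambda+b)R)$ at each link. Hence $N\le N_0$. Since $u_{i-1}\le Ru_i$, we conclude that $u_0\le R^{N_0}\le S-2$. ∎

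### C. The exact factor

Combining the two directions gives our main result.

**Theorem 11.** *Let $L,\Lambda,\kappa>0$, and let $\theta^\star$ be given by (3).*

1. *In every dimension, every safe system that satisfies Assumption 1 is $\theta^\star$-certifiable.*
2. *For every $\theta\in(\theta^\star,1]$, there is a safe system in some finite dimension that satisfies Assumption 1 and is not $\theta$-certifiable. Its constraint set is a half-space. Its map $F$ is globally $\Lambda_0$-Lipschitz, for any prescribed $\Lambda_0>1$ with $\Lambda_0\ge\Lambda$.*

*Proof.* The first claim follows from Lemma 6. The second follows from Lemmas 9 and 10 for $\theta<1$, and for $\theta=1$ because $\mathcal R_t(\theta)$ grows with $\theta$. ∎

**Corollary 12.** *Let $\|\cdot\|$ be the maximum norm and let $\Lambda\ne1$. Consider the systems that satisfy Assumption 1 with $F$ globally $\Lambda$-Lipschitz. There is a $\theta(L,\Lambda,\kappa)>0$ for which all safe systems of this class are $\theta$-certifiable if and only if $\Lambda<1$ or $L>2\Lambda$.*

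*Proof.* Use Lemma 8 for $\Lambda<1$, and Theorem 11 with $\Lambda_0=\Lambda$ for $\Lambda>1$. ∎

## VII. A Safe System That No Scaling Certifies

The system in Lemma 10 and its dimension depend on $\theta$. Strictly below the threshold, a self-similar construction handles all $\theta$ at once.

**Theorem 13.** *Let $L<2\Lambda$, and let $\Lambda_0>1$ with $\Lambda_0\ge\Lambda$. There are a constant $C$ and a safe system satisfying Assumption 1, with $F$ globally $\Lambda_0$-Lipschitz and $\mathcal X$ a half-space, such that for every $\theta\in(0,1]$ some $\theta$-trajectory leaves $\mathcal X$ within $C\log(2/\theta)$ steps.*

*Proof.* By Lemma 9, it suffices to construct a reduced system. Increasing $L$ only adds residuals, so we may assume $L\ge\Lambda$. Write $L/\Lambda=2-8\gamma$ with $0<\gamma\le1/8$. Let $\eta=\gamma^3/5$ and $\lambda=1+\eta$, and choose an integer $P$ with $\lambda^P\ge1+1/\eta$.

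**System.** Let $\varphi_0(s)=s$. For $k=1,\dots,P$, let $\varphi_k$ be the Lipschitz function with $\varphi_k(0)=0$, slope $+1$ on the intervals $[\lambda^{k+nP},2\lambda^{k+nP}]$ for $n\in\mathbb Z$, and slope $-1$ elsewhere. These functions approximate a kink at any positive location:

> (K) For every $y>0$, there is a $k$ such that the increments of $\varphi_k$ and of $|\cdot-y|$ over any subinterval of $(-\infty,3y/2]$ differ by at most $4\eta y$.

To see this, choose $y'=\lambda^{k+nP}$ with $y'\le y<\lambda y'$. Then $2y'\ge3y/2$. The two slopes disagree only on $[y',y]$ and on the earlier intervals of slope $+1$. Their total length is at most $\eta y+y'/(\lambda^P-1)\le2\eta y$.

Let $I=[-1,1]$, $s_0=1$, $\mathcal C=[-1/2,\infty)$, $\omega\equiv\Lambda\gamma/4$ and $Y=\Lambda\varphi$, where $\varphi=(\varphi_0,\dots,\varphi_P)$. For $\xi\in\mathbb R^{P+1}$, define the *gate* $j$, the *miss* $\nu$ and the next position by
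$$j=\xi_0/\Lambda,\qquad\nu=\|\xi/\Lambda-\varphi(j)\|_\infty,\qquad\tau(\xi)=\Pi_I\big(j-\eta|j|+\nu/\eta\big).$$

**Sequential predictions.** Without jumps, a round maps $s$ to $\Pi_I(s-\eta|s|)$. After $O(\log(2/\theta))$ rounds, we have $0<s\le\theta\gamma/8$. The jump $Y(-\theta\gamma/8)-Y(s)$ then has size at most $\theta\omega$ and leads to a position below $-\theta\gamma/8$. After $O(\log(2/\theta))$ further rounds without jumps, the position is below $-1/2$.

**Safety.** Suppose that the trajectory of an admissible residual $e$ reaches $(-\infty,0]$, and stop it at the first such time. Consider a round from $u>0$ with gate $j$. The band gives $|u-j|\le\gamma/4$. Call the round *descending* if it ends at $u^+<u$. In that case $u^+\ge j-\eta|j|+\nu/\eta$, which implies
$$j-\eta|j|\le u^+,\qquad\nu\le\eta(2|u-j|+u).\tag{7}$$
Call a descending round *long* if $u-j\ge\gamma u$. Long rounds start at $u\le1/4$. The last round is long, because (7) forces $j\le0$.

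Choose a long round with the largest starting position $v$. Let $l$ be its gate and $A=v-l\ge\gamma v$. By (7), its miss is at most $2\eta A/\gamma$.

Next, consider the first round that ends at or below $(1+\gamma^2)v<1$. Let $u>(1+\gamma^2)v$ be its starting position and $j$ its gate. It is descending, and by the choice of $v$ it is not long. Thus $j>(1-\gamma)u$, while (7) gives $(1-\eta)j\le(1+\gamma^2)v$. With $B=u-j$ and $D=u-v$, we obtain
$$j\le(1+2\gamma^2)v,\qquad u\le(1+2\gamma)v,\qquad D>\gamma^2v,\qquad B<\gamma v+\gamma D.\tag{8}$$
In particular $|B|\le\gamma u$, so the miss of this round is at most $2\eta v$.

Let $y=\min\{j,v\}$. All of $l,v,j,u$ are at most $3y/2$. For the coordinate $k$ given by (K), the bounds on the two misses and $v\le A/\gamma$ yield
$$\begin{aligned}(2-8\gamma)D&\ge\frac{e_k(v)-e_k(u)}{\Lambda}\\&\ge\varphi_k(l)-\varphi_k(v)-\varphi_k(j)+\varphi_k(u)-\frac{4\eta A}{\gamma}\\&\ge\Phi-\frac{12\eta A}{\gamma},\end{aligned}\tag{9}$$
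where
$$\Phi=(y-l)-(v-y)-(j-y)+(u-y)=A+B-2(v-y).$$

We claim that $\Phi\ge(A-\gamma v)+(2-5\gamma)D$. If $j\le v$, then $\Phi=A-B+2D$, and the claim follows from (8). If $j>v$, then $\Phi=A+B$ and $B\ge D-2\gamma^2v$. Together with (8), this gives $(1+2\gamma)\gamma v\ge(1-\gamma)D$. Hence
$$\Phi\ge(A-\gamma v)+D+(1-2\gamma)\gamma v\ge(A-\gamma v)+(2-5\gamma)D.$$

Inserting the claim into (9) and using $D>\gamma^2v$, we obtain
$$\frac{12\eta A}{\gamma}\ge(A-\gamma v)+3\gamma^3v\ge3\gamma^2A.$$
This contradicts $\eta=\gamma^3/5$. The position therefore stays positive under every admissible residual. ∎

For $L<2\Lambda$, consider the largest scaling at which sequential propagation accepts every safe system over $T$ steps. Theorem 13 bounds it above by $2e^{-T/C}$, and Lemma 7 gives an exponential lower bound. It is therefore $e^{-\Theta(T)}$, with constants that depend on $L,\Lambda,\kappa$.

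## VIII. Practical Considerations

We discuss how our assumptions relate to the models and plans used in learning-based MPC.

### A. Smooth models and positive variance

The examples have kinks and regions of zero width, whereas [1] linearizes the prior model and learns from noisy data. For $\Lambda>1$, both features can be removed over any fixed horizon $T$.

Take one of the examples with $\Lambda_0=\Lambda$, together with a violating $\theta$-trajectory of length at most $T$. Replace $r$ by $r+\epsilon$, and replace $F$ by a mollification within uniform distance $\theta\epsilon$. The new map is smooth with Lipschitz gradient. Assumption 1 still holds, and the violating sequence is still a $\theta$-trajectory.

For small $\epsilon$, no admissible residual causes a violation within $T$ steps. Otherwise, as $\epsilon\to0$, the Arzelà–Ascoli theorem would give an admissible residual of the original system whose trajectory meets the closure of the complement of $\mathcal X$. In both constructions, all such trajectories stay at distance at least $1/2$ from that set.

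### B. Time-varying plans

The positive results apply to stationary controllers, such as the backup controller of [1]. The plans optimized in [1] may vary with time, and then a loop cannot be deleted. The next example shows that no horizon-independent factor survives for time-varying closed loops.

**Example 14.** Fix any $L$ and any $\theta\in(0,1]$. Let $S=2/\Lambda$ and choose an integer $N>1+2LS/\theta$. Take $I=[0,2S]$, $s_0=S$, $\mathcal C=(-\infty,S]$, $\omega\equiv1$ and $Y(s)=(\Lambda s,0)\in\mathbb R\times\mathbb R^N$. For $k=1,\dots,N$, let $E_k=(2,\theta\mathbf 1_k)$. In round $k<N$, use
$$\tau_k(\xi)=S\big(1-4\|\xi-E_k\|_\infty/\theta\big)_+.$$
Use twice this expression in round $N$, and zero afterwards. The construction of Lemma 9 realizes these rounds by a time-varying closed loop with the same slope bounds.

A $\theta$-trajectory hits every $E_k$ and reaches $2S\notin\mathcal C$. Missing a gate by $\theta/4$ or more leads to $s=0$, from which all later gates are out of reach. A violating residual must therefore come within $\theta/4$ of all $N$ gates. Its values at the $N$ starting positions then differ pairwise by at least $\theta/2$. These positions lie in $[0,S]$ and are $\theta/(2L)$-separated, which contradicts the choice of $N$.

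### C. Additional information about the error

Theorem 11 limits certificates that use a band and a Lipschitz constant. A bound on a reproducing kernel Hilbert space norm, as exploited in [3], can exclude further residuals and may allow larger gains. The theorem also concerns the exact sets $\mathcal R_t(\theta)$, so ellipsoidal enclosures add their own loss.

## IX. Conclusion

We determined how much sequential uncertainty propagation loses by forgetting that a Lipschitz model error is one fixed function. For stationary controllers and a common confidence width, the worst-case scaling over all horizons and dimensions is exactly (3). For $L>2\Lambda$, exploiting time invariance gains at most the factor $1/\theta^\star$. For $L<2\Lambda$, the gain can be exponential in the horizon on a single system. We leave open the best constant in a fixed low dimension, and the case of closed loops with global slope exactly one.
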